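# Group Privacy Characterizes Pure Differentially Private Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Pure differential privacy protects a group of $k$ records with parameter $k\varepsilon$. Experiments with tight accountants for DP-SGD suggest a relaxed form of this property, in which $\varepsilon$ grows linearly with the group size while $\delta$ stays fixed. We ask whether the relaxation is cheaper than pure privacy. For every estimation problem, in every metric space, we show that it is not, up to factors $n^{o(1)}$ in $\varepsilon$ and in the error, where $n$ is the number of records. This holds even if $\delta$ is a constant and a different mechanism is used for each group size. It follows that the packing argument is a complete lower bound method for pure differentially private estimation, up to the same factors. We assume nothing about dimension, linearity or convexity. We also show that a logarithmic loss is unavoidable, and that for general search problems the loss can be almost linear in $n$.

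## 1 Introduction

Differential privacy (DP) is stated for one record, but often the object to be protected is a group of records, such as the sentences of a document or the copies of a duplicated secret. A pure $\varepsilon$-DP mechanism is $k\varepsilon$-DP for groups of size $k$. For an $(\varepsilon,\delta)$-DP mechanism, the generic bound multiplies $\delta$ by a factor exponential in $k\varepsilon$ and soon becomes vacuous. Mahloujifar, Sablayrolles, Cormode and Jha [14] computed the exact group privacy of DP-SGD. At small sampling rates they observed $\varepsilon$ growing almost linearly in $k$ at fixed $\delta$, which they offered as a rule of thumb. They also proposed choosing a small unit of privacy and covering larger units by group privacy. A linear curve at fixed $\delta$ is a natural guarantee for this plan, and it looks much weaker than pure DP. This raises our question: what is the price of linear group privacy, and is it lower than the price of pure DP?

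The question also bears on lower bounds. The standard way to show that pure DP is expensive is the packing argument [5, 12]: if changing $k$ records can lead to many more than $e^{k\varepsilon}$ well-separated answers, no accurate private mechanism exists. This argument uses group privacy at a single group size, and it tolerates constant $\delta$. It is known to be nearly tight for some structured problems, notably linear queries with Euclidean error [6, 12, 17]. To our knowledge, it was not known whether general nonlinear, high-dimensional problems have other obstructions.

**Our contributions:** We show that packing is the only obstruction, up to subpolynomial factors. Suppose that, for every $k$, the answers reachable by changing $k$ records of a dataset can be covered by $e^{k\varepsilon}$ balls of radius $\alpha$. We construct a pure $\Lambda\varepsilon$-DP mechanism with error $\Lambda\alpha$, where

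$$\Lambda=2^{O(\sqrt{\log(2+\varepsilon n)})}.$$

For replacement of records and $1/\mathrm{polylog}(n)\le\varepsilon\le\mathrm{poly}(n)$, both factors improve to $\mathrm{polylog}(n)$ (Theorem 3.5). This characterizes the optimal pure DP error of every estimation problem up to these factors, and it converts linear group privacy into pure DP (Corollary 3.6). The main technical step turns covers that hold separately around each dataset into one consistent rounding of all answers. Section 4 shows that some loss, the metric on answers, and the restriction to at most linear growth are all necessary. The construction is not computationally efficient, and we do not determine the optimal loss.

## 2 Preliminaries

Let $\mathcal D$ be a set of datasets with a finite-valued pseudometric $d$. The main example is $\mathcal X^n$ with the Hamming distance. The add/remove distance and the node distance between graphs are also allowed.

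**Definition 2.1 (Group privacy)** *A mechanism $M$ is $(\varepsilon,\delta,k)$-DP if for all $D,D'$ with $d(D,D')\le k$ and all events $S$,*

$$\Pr[M(D)\in S]\le e^{\varepsilon}\Pr[M(D')\in S]+\delta .$$

*It has* linear group privacy *with parameters $(\varepsilon,\delta)$ if it is $(k\varepsilon,\delta,k)$-DP for all $k\ge0$. It is* pure $\varepsilon$-DP *if this holds with $\delta=0$.*

Answers lie in a metric space $(Y,\rho)$, with closed balls $B(y,r)$.

**Definition 2.2 (Estimation problem)** *An estimation problem is a nonempty set $\mathcal G\subseteq\mathcal D\times Y$. A mechanism has* error $\alpha$ with confidence $1-\beta$ *if*

$$\Pr[\rho(M(D),\theta)\le\alpha]\ge1-\beta\qquad\text{for all }(D,\theta)\in\mathcal G .$$

*When the confidence is not mentioned, it is $0.9$.*

Releasing a function $f$ corresponds to $\mathcal G=\{(D,f(D))\}$. The definition also covers promise problems and, as Section 5 shows, estimation from i.i.d. samples. Privacy is always required on all of $\mathcal D$.

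**Definition 2.3 (Growth)** *Let*

$$\Theta(D,k)=\{\theta:\ (D',\theta)\in\mathcal G\text{ for some }D'\text{ with }d(D,D')\le k\}.$$

*For $\varepsilon,\alpha>0$, the problem has* growth $\varepsilon$ at resolution $\alpha$ *if, for all $D$ and all real $k\ge0$, the set $\Theta(D,k)$ can be covered by at most $e^{k\varepsilon}$ balls of radius $\alpha$. We write $\mathrm{pack}(\varepsilon)$ for the infimum of such $\alpha$.*

The next lemma is the classical packing argument.

**Lemma 2.4 (Packing [5, 12])** *Suppose that for every $k\ge0$ some $(k\varepsilon,0.1,k)$-DP mechanism $M_k$ has error $\alpha$. Then the problem has growth $2\varepsilon$ at resolution $2\alpha$.*

**Proof:** Let $\theta_1,\dots,\theta_m\in\Theta(D,k)$ have pairwise distances greater than $2\alpha$. Accuracy and privacy give

$$0.9\le e^{k\varepsilon}\Pr[M_k(D)\in B(\theta_i,\alpha)]+0.1$$

for each $i$. The balls are disjoint, so $m\le1.25e^{k\varepsilon}$. If $m\ge2$, this forces $e^{k\varepsilon}\ge1.6$. Hence $m\le e^{2k\varepsilon}$ in every case. The balls of radius $2\alpha$ around a maximal such family cover $\Theta(D,k)$. ∎

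## 3 From group privacy to pure privacy

A natural attempt at a converse is to round every answer to a fixed net. One then samples a net point with probability decaying exponentially in the number of changes needed to reach it. This is the inverse sensitivity mechanism [2, 15]. Its accuracy depends on the number of *net points* reachable by $k$ changes, whereas growth bounds only the number of *balls* needed to cover the answers. In high dimension, the answers in one ball may be rounded to exponentially many net points. We close this gap by rounding repeatedly.

Throughout this section, the problem has growth $\varepsilon$ at resolution $\alpha$. We fix $H\ge6$ and a set $Z\subseteq Y$ with $|Z|\le e^H$ such that every answer in $\mathcal G$ is within $\alpha$ of $Z$. If $d\le n$, growth at $k=n$ lets us take any $H\ge\max(6,\varepsilon n)$. In the lemmas we rescale $\rho$ so that $\alpha=1$.

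**Definition 3.1 (Rounding)** *An $(r,\kappa,b)$-rounding assigns to each $(D,\theta)\in\mathcal G$ a probability distribution $p_{D,\theta}$ on $Z\cap B(\theta,r)$, such that the* envelope

$$q_D(y)=\sup_{(D',\theta')\in\mathcal G}e^{-\kappa d(D,D')}\,p_{D',\theta'}(y)$$

*satisfies $\sum_{y\in Z}q_D(y)\le e^b$ for every $D\in\mathcal D$.*

The envelope is never identically zero. By the triangle inequality and the definition,

$$q_{D'}\le e^{\kappa d(D,D')}q_D\quad\text{for all }D,D',\qquad\qquad q_D\ge p_{D,\theta}\quad\text{for }(D,\theta)\in\mathcal G.\tag{1}$$

Sending each answer to a nearest point of $Z$ gives a $(1,0,H)$-rounding. Our aim is to make $b$ constant while keeping $r$ and $\kappa$ small. The key lemma reduces $b$ by a large factor while only about doubling $\kappa$.

**Lemma 3.2** *If an $(r,\kappa,b)$-rounding exists, then for every $\lambda>0$ there is an*

$$(r+b/\lambda,\ \ 2\kappa+2\varepsilon,\ \ 2\lambda+3)\text{-rounding}.$$

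**Proof:** For $D\in\mathcal D$ and $c\in Y$, define a probability distribution on $Z$ by

$$\pi_{D,c}(y)=\frac{q_D(y)\,e^{-\lambda\rho(y,c)}}{\sum_{z\in Z}q_D(z)\,e^{-\lambda\rho(z,c)}}.\tag{2}$$

Let $r'=r+b/\lambda$, take $(D,\theta)\in\mathcal G$, and consider the numerators in (2) with $c=\theta$. Those with $y\in B(\theta,r')$ sum to at least $e^{-\lambda r}$, because $q_D\ge p_{D,\theta}$. The others sum to at most $e^{b-\lambda r'}=e^{-\lambda r}$. So $\pi_{D,\theta}$ gives this ball probability at least $1/2$. Define $p'_{D,\theta}$ as $\pi_{D,\theta}$ conditioned on $B(\theta,r')$. Then

$$p'_{D,\theta}\le2\pi_{D,\theta}.\tag{3}$$

It remains to bound the envelope $q'_D$ of $p'$, taken with $\kappa'=2\kappa+2\varepsilon$. Fix any $D$. For each integer $t\ge1$, let $C_t$ be a set of at most $e^t$ centers of unit balls that cover $\Theta(D,t/\varepsilon)$.

Take $(D',\theta')\in\mathcal G$ and put $k=d(D,D')$. Choose $t$ with $t-1\le k\varepsilon<t$, and choose $c\in C_t$ with $\rho(c,\theta')\le1$. By (1), replacing $(D,c)$ with $(D',\theta')$ changes every numerator in (2) by a factor of at most $e^{\kappa k+\lambda}$ in either direction. The same is then true of the denominator. Hence $\pi_{D',\theta'}\le e^{2\kappa k+2\lambda}\pi_{D,c}$, and (3) gives

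$$e^{-\kappa'k}\,p'_{D',\theta'}(y)\le2e^{2\lambda}e^{-2(t-1)}\pi_{D,c}(y).$$

The right side depends on $(D',\theta')$ only through $t$ and $c$. We may therefore bound the supremum over $\mathcal G$ by a sum over $t$ and $c$:

$$\sum_yq'_D(y)\le2e^{2\lambda}\sum_{t\ge1}e^{-2(t-1)}|C_t|\le\frac{2e^2}{e-1}\,e^{2\lambda}\le e^{2\lambda+3}.\qquad∎$$

For the Hamming distance, the doubling can be replaced by an additive cost. The proof is in Appendix A.1.

**Lemma 3.3** *If $\mathcal D=\mathcal X^n$ with the Hamming distance, then Lemma 3.2 also holds with $\kappa+\varepsilon+\ln n$ in place of $2\kappa+2\varepsilon$.*

Next, we turn a rounding into a mechanism.

**Lemma 3.4** *Suppose an $(r,\kappa,b)$-rounding exists, and let $\kappa^*=\kappa+2\varepsilon(b+\ln(1/\beta))$. Then some pure $2\kappa^*$-DP mechanism has error $r+2$ with confidence $1-\beta$.*

**Proof:** Let $q^*_D$ be the envelope of the same distributions, taken with $\kappa^*$ in place of $\kappa$. On input $D$, output $y$ with probability proportional to $q^*_D(y)$. By (1), each weight and the total weight change by a factor of at most $e^{\kappa^*d(D,D')}$ between $D$ and $D'$. This proves privacy.

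Let $(D,\theta)\in\mathcal G$. The total weight is at least $1$, again by (1). Since $e^{1/2}<2$, the set $\Theta(D,1/(2\varepsilon))$ lies in a single unit ball. Thus $p_{D',\theta'}$ is supported in $B(\theta,r+2)$ whenever $d(D,D')\le1/(2\varepsilon)$. For $y$ outside that ball, only more distant datasets contribute to the supremum, so

$$q^*_D(y)\le e^{-(\kappa^*-\kappa)/(2\varepsilon)}q_D(y)=\beta e^{-b}q_D(y).$$

These weights sum to at most $\beta$. ∎

Combining the lemmas gives the following.

**Theorem 3.5 (Main result)** *Suppose an estimation problem has growth $\varepsilon$ at resolution $\alpha$, and all its answers can be covered by at most $e^H$ balls of radius $\alpha$, where $H\ge6$. For every integer $s\ge1$ and every $\beta\in(0,1)$, there is a pure $\varepsilon'$-DP mechanism with error $\alpha'$ and confidence $1-\beta$, where*

$$\alpha'=\big(4sH^{1/s}+3\big)\alpha,\qquad\varepsilon'=\big(2^{s+2}+20+4\ln(1/\beta)\big)\varepsilon .$$

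*For $\mathcal X^n$ with the Hamming distance, the same error and confidence are also achievable with*

$$\varepsilon'=2s(\varepsilon+\ln n)+\big(24+4\ln(1/\beta)\big)\varepsilon .$$

With $s=\lceil\ln H\rceil$ and constant $\beta$, the second bound gives error $O(\alpha\log H)$ and privacy $O((\varepsilon+\log n)\log H)$. To balance the first bound, define

$$\Lambda(H)=s\,2^{s+2}+30\qquad\text{with}\quad s=\big\lceil\sqrt{\log_2H}\,\big\rceil .$$

Let $\mathrm{err}(\varepsilon)$ be the infimum of the errors of pure $\varepsilon$-DP mechanisms. We record the main consequence and then prove the theorem.

**Corollary 3.6** *Consider any estimation problem with $d\le n$, and let $\Lambda=\Lambda(\max(6,2\varepsilon n))$.*

1. *If for every $k$ some $(k\varepsilon,0.1,k)$-DP mechanism has error $\alpha$, then some pure $2\Lambda\varepsilon$-DP mechanism has error $2\Lambda\alpha$.*
2. *The packing bound determines the optimal error, in the sense that*

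$$\tfrac12\,\mathrm{pack}(2\varepsilon)\ \le\ \mathrm{err}(\varepsilon)\ \le\ \Lambda\cdot\mathrm{pack}(\varepsilon/\Lambda).$$

**Proof:** For the chosen $s$ we have $H^{1/s}\le2^s$. With $\beta=0.1$, both factors in the first bound of Theorem 3.5 are therefore at most $\Lambda$. Part 1 follows from Lemma 2.4 and the theorem. In part 2, the lower bound is Lemma 2.4, and the upper bound is the theorem applied with growth $\varepsilon/\Lambda$. ∎

**Proof of Theorem 3.5:** Rescale so that $\alpha=1$. For $0\le j\le s$, let $b_j=6(H/6)^{1-j/s}$, so that $b_0=H$ and $b_s=6$. Start from the $(1,0,H)$-rounding. At step $j=1,\dots,s$, apply Lemma 3.2 with

$$\lambda_j=(b_j-3)/2\ge b_j/4 .$$

This step replaces $b_{j-1}$ with $b_j$ and increases the radius by $b_{j-1}/\lambda_j\le4H^{1/s}$. After $s$ steps we have an $(r,\kappa,6)$-rounding with

$$r\le1+4sH^{1/s},\qquad\kappa=(2^{s+1}-2)\varepsilon .$$

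Using Lemma 3.3 at each step gives $\kappa=s(\varepsilon+\ln n)$ instead. Lemma 3.4 now yields both claims. ∎

**Remark 1 (Why several steps are used)** *Applying Lemma 3.4 directly to the initial rounding gives the usual inverse sensitivity mechanism on a net, with a loss of order $H$ in privacy. A single step with $s=1$ moves this loss to the error. Iteration is what reduces it to $H^{o(1)}$.*

**Comparison with earlier work.** Hardt and Talwar [12] and Bhaskara et al. [6] showed that geometric packing bounds for linear queries with Euclidean error are tight up to polylogarithmic factors. Nikolov, Talwar and Zhang [17] treated datasets of bounded size. These results have smaller losses than our general bound, but they rely on linear structure. For counting queries with worst-case error, a global packing number determines the sample complexity up to a factor of order $1/\alpha$ [19]. Bun et al. [9] use covers and packings for learning distributions in total variation.

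For nonlinear problems, Asi and Duchi [2] proved near-optimality of inverse sensitivity for real-valued functions. The reductions from robustness to privacy in [3, 13] measure volume in the ambient parameter space, and [3] proves optimality for low-dimensional tasks. Afzali, Ashtiani and Smith [1] evaluate high-dimensional functions under approximate DP. Bun and Steinke [10] use group privacy to convert concentrated DP to pure DP for query release, with quadratic overhead in samples.

Several ingredients of our proof are known. Lipschitz envelopes of output densities, with a factor of two lost in normalization, appear in the extension theorem of Borgs et al. [8]. Trading radius for overlap, as (2) does, is familiar from sparse covers [4] and exponential shifts [16]. Lemma 3.3 takes a union bound over sets of deleted records, as in [11]. The new step is to use the envelope of one rounding as the base measure for the next. It lets the covers $C_t$ be chosen arbitrarily for each dataset, since they appear only in the analysis.

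## 4 Limits of the characterization

This section examines which parts of Theorem 3.5 could be improved. The proofs of both propositions are in Appendix A. First, the two losses cannot both be constant.

**Proposition 4.1** *For all integers $m,R\ge1$ there is an estimation problem, under the add/remove distance, with growth $2$ at resolution $1$ and with $H=\max(6,m\ln(3R))$. Every pure $\varepsilon'$-DP mechanism with error $R$ for this problem satisfies*

$$\varepsilon'\ge\frac{2\ln m}{5R}-0.11 .$$

Thus, for general metrics on datasets, the best possible product of the two losses lies between $\Omega(\log H)$ and $2^{O(\sqrt{\log H})}$. We leave its exact order open.

Second, it matters that correctness means closeness to an answer. In a *search problem*, each dataset has an arbitrary set of valid outputs. Linear group privacy can then be far cheaper than pure DP, even with negligible $\delta$.

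**Proposition 4.2** *Let $0<\delta<1/2$, $m=\lceil40\ln(2/\delta)\rceil$ and $n\ge m$. There is a search problem on $n$ records with the following properties.*

1. *One mechanism is $(k,\delta,k)$-DP for all $k$ and succeeds with probability at least $0.9$.*
2. *Every pure $\varepsilon'$-DP mechanism that succeeds with probability at least $1/2$ has $\varepsilon'\ge\frac{n-32}{8m}-\ln n$.*

Finally, covering numbers do not characterize superlinear curves, such as the quadratic curve of the Gaussian mechanism. Fix $\gamma>1$ and consider releasing $D\in\{0,1\}^n$, with error measured by the fraction of wrong bits. Let $\alpha=n^{-(\gamma-1)/(2\gamma)}$. One ball of radius $\alpha$ covers $\Theta(D,k)$ when $k\le\alpha n$, and $2^n$ balls always suffice. The covering number is therefore at most $\exp(n^{-(\gamma-1)/2}k^\gamma)$, whose exponent is polynomially small at $k=1$. Yet a mechanism with error $1/4$ predicts some bit of a uniform dataset with probability at least $0.675$, so it is not even $(0.5,0.1,1)$-DP.

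## 5 Applications and Implications

**Unit of privacy:** One might expect that tuning a mechanism for one group size requires giving up protection at other sizes. For estimation with subadditive budgets, this conflict costs only subpolynomial factors.

**Corollary 5.1** *Let $\omega:\mathbb N\to[0,\infty)$ be nondecreasing and subadditive, with $\omega(0)=0$. Consider an estimation problem on $\mathcal X^n$. Suppose that for each $k\le n$ some $(\omega(k),0.1,k)$-DP mechanism has error $\alpha$. Then a single mechanism with error $2\Lambda\alpha$ is $(2\Lambda\omega(k),0,k)$-DP for all $k$, where $\Lambda=\Lambda(\max(6,2\omega(n)))$.*

**Proof:** The function $\omega(d(D,D'))$ is a pseudometric bounded by $\omega(n)$. For $t\ge0$, take the largest $k\le n$ with $\omega(k)\le t$. The mechanism for this $k$ is $(t,0.1,t)$-DP in the new pseudometric. Apply Corollary 3.6 with $\varepsilon=1$. ∎

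**Sample complexity:** With i.i.d. data, the loss in privacy can be paid in samples. Let $\mathcal P$ be a family of distributions on a countable set, each with a parameter $\theta(P)\in Y$.

**Corollary 5.2** *Suppose an estimator $M$ on $n$ samples has linear group privacy $(\varepsilon,0.05)$. Suppose also that for each $P\in\mathcal P$ it is within $\alpha$ of $\theta(P)$, except with probability $\eta<0.1$. Let $\Lambda=\Lambda(\max(6,40\varepsilon n))$. For every $\varepsilon'>0$, there is a pure $\varepsilon'$-DP estimator on $n\lceil40\Lambda\varepsilon/\varepsilon'\rceil$ samples that is within $2\Lambda\alpha$ of $\theta(P)$, except with probability $10\eta+0.1$.*

**Proof:** Let $G=\lceil40\Lambda\varepsilon/\varepsilon'\rceil$. Let $M'$ split $Gn$ samples into $G$ blocks and run $M$ on a uniformly random block. If $k$ records change, Markov's inequality shows that the chosen block contains at most $20k/G$ of them with probability at least $0.95$. So $M'$ has linear group privacy $(20\varepsilon/G,\,0.1)$.

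Apply Corollary 3.6 to

$$\mathcal G=\{(D,\theta):\Pr[\rho(M'(D),\theta)\le\alpha]\ge0.9\}.$$

The resulting mechanism is pure $\varepsilon'$-DP and has error $2\Lambda\alpha$ on $\mathcal G$. For $D\sim P^{Gn}$, Markov's inequality gives $(D,\theta(P))\in\mathcal G$ except with probability $10\eta$. ∎

In particular, an estimator that obeys the rule of thumb of [14] at every group size has at most a subpolynomial advantage over pure DP, in samples and in error.

**Robustness and DP:** Growth can be read as robustness to poisoning. It says that after an adversary changes $k$ records, one can output a list of at most $e^{k\varepsilon}$ candidates, one of which is accurate for the original data. Corollary 3.6 therefore makes pure DP equivalent, up to the factors $\Lambda$, to list-decodable robustness at all corruption levels. The list size takes the place of the ambient volume in [3, 13].

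**Upper bounds by counting:** Corollary 3.6 reduces the design of a private mechanism to a covering estimate. As an illustration, consider $m$ averages of queries $\mathcal X\to[0,1]$ under $\ell_\infty$ error. Changing $k\le n$ records moves the answer by $k/n$ times a convex combination of at most $|\mathcal X|^2$ fixed vectors in $[-1,1]^m$.

If $k\le\alpha n$, one ball suffices. Otherwise, by Hoeffding's inequality, each such combination is within $\alpha n/k$ of an average of $\lceil2\ln(4m)k^2/(\alpha n)^2\rceil$ of these vectors. The logarithm of the covering number is then at most

$$\frac{6k^2\ln|\mathcal X|\ln(4m)}{\alpha^2n^2}\le k\cdot\frac{6\ln|\mathcal X|\ln(4m)}{\alpha^2n}.$$

Hence

$$\mathrm{err}(\varepsilon)\le\Lambda^{3/2}\sqrt{\frac{6\ln|\mathcal X|\ln(4m)}{\varepsilon n}}.$$

The standard analysis with a single global net gives a cube root [7]. The square-root rate was posed as a problem in [18]. We include it to show how the theorem is used, and claim no priority for the rate.

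## A Deferred proofs

### A.1 Proof of Lemma 3.3

**Proof:** We keep the distributions $p'$ from Lemma 3.2 and bound their envelope with $\kappa'=\kappa+\varepsilon+\ln n$. Fix $D$. For $T\subseteq[n]$, let $d_T$ count disagreements outside $T$, and set

$$q_{D,T}(y)=\sup_{(D'',\theta'')\in\mathcal G}e^{-\kappa d_T(D,D'')}p_{D'',\theta''}(y).$$

Define $\pi_{D,T,c}$ by (2), with $q_{D,T}$ in place of $q_D$.

Let $(D',\theta')\in\mathcal G$, and let $T$ be the set of positions where $D'$ and $D$ differ. For every $D''$,

$$d_T(D,D'')\le d(D',D'')\le d_T(D,D'')+|T|.$$

Therefore $e^{-\kappa|T|}q_{D,T}\le q_{D'}\le q_{D,T}$. Choose $c$ within distance $1$ of $\theta'$, among the at most $e^{\varepsilon|T|}$ centers of a fixed cover of $\Theta(D,|T|)$. Comparing numerators and denominators gives $\pi_{D',\theta'}\le e^{\kappa|T|+2\lambda}\pi_{D,T,c}$. By (3),

$$e^{-\kappa'|T|}p'_{D',\theta'}\le2e^{2\lambda}e^{-\varepsilon|T|}n^{-|T|}\pi_{D,T,c}.$$

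Summing over $T$ and $c$ bounds the mass of the new envelope by

$$2e^{2\lambda}\sum_{T\subseteq[n]}n^{-|T|}=2e^{2\lambda}(1+1/n)^n\le e^{2\lambda+3}.\qquad∎$$

### A.2 Proof of Proposition 4.1

**Proof:** Datasets are finite multisets over $\mathcal X=\{-1,0,1\}^m$. Let

$$Y=\prod_{i=1}^m\mathbb Z_{5Ri},\qquad\rho(y,y')=\max_i\frac{|y_i-y'_i|}{i},$$

where $|\cdot|$ is the cyclic distance. The answer $f(D)$ is the sum of the records in $Y$.

*Growth.* For an integer $k\ge1$, making $k$ changes moves each coordinate by at most $k$. The range of coordinate $i$ is covered by at most $2k/i$ intervals of radius $i$ if $i\le k$, and by one otherwise. So $(2k)^k/k!\le e^{2k}$ unit balls cover $\Theta(D,k)$. All of $Y$ is covered by $(3R)^m$ unit balls.

*Reduction to additive noise.* Let $M$ be pure $\varepsilon'$-DP with error $R$. We average over datasets, as in [6]. Give each $x\in\mathcal X$ an independent uniform multiplicity in $\{1,\dots,L\}$, and let $\nu_L$ be the law of $M(D)-f(D)$. Adding one copy of $x$ changes the law of $D$ by $1/L$ in total variation. Hence

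$$\nu_L(z)\le e^{\varepsilon'}\big(\nu_L(z-x)+1/L\big).$$

Since $Y$ is finite, $\nu_L$ has a limit point $\nu$ as $L\to\infty$. It satisfies $\nu(z+x)\le e^{\varepsilon'}\nu(z)$ for all $z\in Y$ and $x\in\mathcal X$. It also gives mass at least $0.9$ to the box $W=\prod_i\{-Ri,\dots,Ri\}$.

*Expansion.* Every $A\subseteq W$ satisfies $|A+\mathcal X|\ge K|A|$, where

$$K=\prod_{i=1}^m\Big(1+\frac2{2Ri+1}\Big).$$

To see this, enlarge $A$ one coordinate at a time. At step $i$, each nonempty line in direction $i$ lies in $\{-Ri,\dots,Ri\}$. It gains at least two points, because $5Ri\ge2Ri+3$.

Apply this bound to the level sets of $g=\nu\mathbf 1_W$:

$$e^{\varepsilon'}\ge\sum_z\max_{x\in\mathcal X}g(z+x)=\int_0^\infty\big|\{g>u\}+\mathcal X\big|\,du\ge K\sum_zg(z)\ge0.9K .$$

Finally, $\ln K\ge\sum_i\frac2{2Ri+3}\ge\frac{2\ln m}{5R}$ and $\ln0.9>-0.11$. ∎

### A.3 Proof of Proposition 4.2

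**Proof:** Let $V=\lfloor e^{n/8}/10\rfloor$, and let $\mathcal C$ be the family of $m$-element subsets of $[n]$. A record is a table $\mathcal C\to[V]$. For a table $v$, define the dataset $D_v$ as follows: record $i$ has entry $v(C)$ at $C$ if $i\in C$, and entry $1$ otherwise. The valid outputs on $D_v$ are the pairs $(C,v(C))$ for $C\in\mathcal C$. On other datasets, every output is valid.

*The mechanism.* Choose $C$ uniformly, and read the entry at $C$ from each of the $m$ records in $C$. If some value $a$ occurs $c>m/2$ times, let $w=0.9e^{-(m-c)/10}$. Otherwise let $w=0$. With probability $w$, output $(C,a)$. With the remaining probability, output $C$ and a uniform element of $[V]$. On $D_v$ we have $w=0.9$, which proves the accuracy claim.

*Privacy.* Let $D,D'$ differ in at most $k$ records. Given $C$, every value in $[V]$ is output with probability at least $0.1/V\ge e^{-n/8}$. This settles the case $k\ge n/8$.

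Let $k<n/8$, and let $J\le k$ be the number of differing records in $C$. By Hoeffding's inequality for sampling without replacement,

$$\Pr[J>m/4]\le e^{-m/32}\le\delta/2 .$$

Fix $C$ with $J\le m/4$, and let $w,w'$ be the weights computed on $D,D'$. There are two cases.

- Suppose no value occurs more than $3m/4$ times in either dataset. Then $w,w'\le e^{-m/40}\le\delta/2$, so the two output laws are within $\delta/2$ in total variation.
- Otherwise both datasets have the same majority value, and its counts differ by at most $J$. Then $w\le e^{J/10}w'$ and $|w-w'|\le0.09J$. Since $1-w'\ge0.1$, we also have $1-w\le e^J(1-w')$. So each output probability under $D$ is at most $e^J\le e^k$ times its probability under $D'$.

Averaging over $C$ shows that the mechanism is $(k,\delta,k)$-DP.

*The lower bound.* Let $M$ be pure $\varepsilon'$-DP with success probability at least $1/2$, and choose $v$ uniformly. For a fixed $C$, resetting $v(C)$ to $1$ changes at most $m$ records and yields a dataset independent of $v(C)$. Therefore

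$$\Pr[M(D_v)=(C,v(C))]\le e^{m\varepsilon'}/V .$$

Summing over the at most $n^m$ sets $C$ gives $1/2\le n^me^{m\varepsilon'}/V$. Since $V\ge e^{n/8}/20$, we have $\ln(V/2)\ge n/8-4$, and so $\varepsilon'\ge\frac{n-32}{8m}-\ln n$. ∎
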